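# The Tightest Convex Surrogate for Boosting with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with abstention minimizes a convex upper bound on the abstention loss, and many such bounds are available. We ask whether one convex bound is the best on every sample and for every family of base functions. We prove that such a bound exists, give it in closed form, and show that its smallest representation is unique. With two classes, it needs exactly two ensembles, a predictor and a rejector. Any bound using one ensemble loses a factor $1/(2c)$ in the worst case, where $c$ is the abstention cost. With $K$ classes, coming within a factor $\lambda$ of the best bound takes $\Theta(K^{\lceil \lambda/(\lambda-c)\rceil})$ ensembles. This result also covers classification without abstention. Finally, we relate the best bound to the loss that convex training actually incurs, and give a boosting algorithm that minimizes it.

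## 1 Introduction

A classifier that may abstain pays $1$ for an error and $c$ for an abstention. Cortes, DeSalvo and Mohri [6] learn such a classifier as a pair of ensembles, a predictor $h$ and a rejector $r$, using the convex upper bounds

$$L_{\rm MB}=\max\big(\Phi_1(a[r-yh]),\,c\,\Phi_2(-br)\big),\qquad L_{\rm SB}=\Phi_1(a[r-yh])+c\,\Phi_2(-br).$$

Their two baselines, the double hinge loss (DHL) and AdaBoost followed by a threshold (TSB), use a single score. The leading term of their learning guarantee is the empirical value of the surrogate. How small can that term be made by changing the surrogate, the number of ensembles, or the way that scores are turned into decisions?

One might expect the best choice to depend on the data. We show that it does not. For two classes and $c<1/2$, the best choice is always

$$L^*(h,r,y)=\max\big\{0,\;\;c\,(1-r-yh),\;\;c+(1-c)(r-yh)\big\},\tag{1}$$

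with the rule that predicts $\operatorname{sign}(h)$ when $|h|+r$ exceeds a threshold and abstains otherwise. Every convex upper bound, with any number of scores, lies pointwise above (1) after an affine substitution. Setting $r=0$ in (1) gives $c$ times the double hinge loss.

Section 4 proves this result for any number of classes and any cost. Section 5 determines how many ensembles are needed to match or approximate the best bound. Section 6 shows that the value of the best bound is also the smallest actual loss that convex training can guarantee when further features may be added. Section 7 gives the boosting algorithm.

## 2 Related work

The optimal abstention rule goes back to Chow [5]. Bartlett and Wegkamp [1] introduced the double hinge loss, and Cortes, DeSalvo and Mohri [6, 7] introduced jointly convex surrogates for a predictor and a rejector. Later work treats several classes [22, 20], or builds an abstaining classifier from one-sided or cost-sensitive classifiers [12, 4].

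The closest precedent concerns binary classification without abstention. It is folklore that a convex margin loss above the zero-one loss lies above a rescaled hinge loss. Ben-David et al. [2] showed that the hinge loss gives essentially the best margin guarantee among convex losses. Theorem 3 is a counterpart of the folklore fact for vector-valued scores and arbitrary decision rules. To our knowledge, no tightest surrogate was previously known for abstention or for more than two classes.

Another line of work measures a surrogate by the number of scores it needs to be calibrated [23, 11]. For abstention with $c\le 1/2$, $\lceil\log_2K\rceil$ scores suffice [24]. Convex surrogates with at most $K$ scores can even have the same Bayes risk as the target loss [10, 9, 11]. These results concern minimization over all measurable functions. We compare surrogates over arbitrary spaces of base functions, and the answers are very different. The greater expressive power of all-pairs classifiers, studied in [8], reappears here as the lower bound $\binom K2$.

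Our dual description uses a form of the hard-core distributions of [14, 16]. The degeneracy of linear classifiers when class means coincide was observed in [3], and failures of convex boosting are exhibited in [19]. A formally similar decomposition over subsets of classes occurs in adversarial classification [13].

## 3 Preliminaries

In this section, we define how surrogates are compared and apply the comparison to the exponential surrogates of [6].

### 3.1 Convex majorants

Let $\mathcal Y$ be a set of $K\ge2$ labels and let $c\in(0,1]$. A decision is an element $u$ of $\mathcal Y\cup\{\bot\}$. Its loss is $\ell_c(u,y)=1_{u\ne y}$ for $u\in\mathcal Y$, and $\ell_c(\bot,y)=c$. The case $c=1$ is ordinary multi-class classification. The Bayes risk of a distribution $p$ over $\mathcal Y$ is

$$B(p)=\min_u\sum_y p_y\,\ell_c(u,y)=\min\big(c,\;1-\max_yp_y\big).$$

Let $Z$ be a real affine space of finite dimension $k$. A *majorant with $k$ scores* is a function $L\colon Z\times\mathcal Y\to\mathbb R$, convex in its first argument, that admits a *link* $\xi$ from $Z$ to distributions over decisions with

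$$\mathbb E_{u\sim\xi(z)}[\ell_c(u,y)]\le L(z,y)\qquad\text{for all }z,y.$$

Deterministic links are included, so $L_{\rm MB}$ and $L_{\rm SB}$ are majorants with two scores.

An *instance* $(P,V)$ consists of a finitely supported distribution $P$ over $\mathcal X\times\mathcal Y$ and a finite-dimensional linear space $V$ of functions on $\mathcal X$ containing the constants. Here $P$ is a weighted sample and $V$ is the span of the base functions. An *ensemble* is a map $F\colon\mathcal X\to Z$ whose coordinates belong to $V$. An affine image of an ensemble is an ensemble. The pairs of [6] are ensembles when $V$ contains the base predictors and rejectors. Define

$$\mathrm{OPT}_L(P,V)=\inf_F\;\mathbb E_{(x,y)\sim P}\big[L(F(x),y)\big].$$

For $\lambda\ge1$, a majorant $L$ is *$\lambda$-tight* if $\mathrm{OPT}_L(P,V)\le\lambda\,\mathrm{OPT}_{L'}(P,V)$ for every instance and every majorant $L'$.

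### 3.2 Exponential surrogates

Let $\mathcal Y=\{-1,+1\}$, $c\le1/2$ and $\Phi_1=\Phi_2=\exp$. The calibration condition of [6] is $b/a=2\sqrt{(1-c)/c}$, which implies $b\ge a$.

**Proposition 1.** *Assume $b\ge a>0$ and let $f=\frac{ab}{a+b}h$. Then $L_{\rm SB}\ge L_{\rm MB}\ge\sqrt c\,e^{-yf}$ for all $h,r,y$. The last expression bounds the loss of the rule that abstains when $|f|\le\frac12\log\frac1c$ and otherwise predicts $\operatorname{sign}(f)$.*

*Proof.* Let $\theta=b/(a+b)\ge1/2$. A maximum is at least a weighted geometric mean, and $\theta a=(1-\theta)b$. Hence

$$L_{\rm MB}\ge e^{\theta a(r-yh)}\big(ce^{-br}\big)^{1-\theta}=c^{1-\theta}e^{-yf}\ge\sqrt c\,e^{-yf}.$$

The right-hand side is at least $c$ when the rule abstains and at least $1$ when it errs. ∎

Thus, any value certified by these surrogates is also certified by minimizing the AdaBoost loss and thresholding. A different surrogate is needed for the rejector to improve the bound.

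## 4 Tightest surrogate

In this section, we construct a $1$-tight majorant and then write it out for $c<1/2$.

### 4.1 Construction

For each decision $u$, let $\Delta_u$ be the polytope of distributions $p$ for which $u$ attains $B(p)$. Let $\mathcal P$ be the set of all vertices of these polytopes, and let $S_p$ denote the support of $p$. We introduce one block of variables for each vertex:

$$Z^*=\Big\{(z_{p,y})_{p\in\mathcal P,\,y\in S_p}\;:\;\sum_{y\in S_p}p_y\,z_{p,y}=B(p)\ \text{ for all }p\in\mathcal P\Big\},$$

$$L^*(z,y)=\max_{p\in\mathcal P\,:\,y\in S_p}z_{p,y}.\tag{2}$$

Each point mass $e_y$ belongs to $\mathcal P$ and contributes the constant $z_{e_y,y}=0$. We write $\mathrm{OPT}^*$ for $\mathrm{OPT}_{L^*}$, and $L^*_c$ when the cost must be specified.

**Lemma 2.** *A function $L$ that is convex in its first argument is a majorant if and only if $\sum_yp_yL(z,y)\ge B(p)$ for all $z$ and all $p\in\mathcal P$.*

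*Proof.* Necessity follows from the definition of $B$. Conversely, $B$ is linear on each $\Delta_u$, so the inequality extends from the vertices to all distributions $p$. Fix $z$. By the minimax theorem,

$$\min_\xi\max_p\sum_yp_y\big(\mathbb E_{u\sim\xi}[\ell_c(u,y)]-L(z,y)\big)=\max_p\Big(B(p)-\sum_yp_yL(z,y)\Big)\le0.$$

A minimizing distribution $\xi$ defines the link at $z$. ∎

**Theorem 3.** *The function $L^*$ is a majorant. For every majorant $L$ on a space $Z$, there is an affine map $A\colon Z\to Z^*$ such that*

$$L^*(Az,y)\le L(z,y)\qquad\text{for all }z\in Z,\ y\in\mathcal Y.$$

*In particular, $L^*$ is $1$-tight.*

*Proof.* For $p\in\mathcal P$, we have $\sum_yp_yL^*(z,y)\ge\sum_{y\in S_p}p_yz_{p,y}=B(p)$. By Lemma 2, $L^*$ is a majorant.

Identify $Z$ with $\mathbb R^k$. We use the following form of Fenchel duality [25, Theorem 16.4]. For finitely many finite convex functions $g_y$ on $\mathbb R^k$, with conjugates $g_y^*$,

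$$\Big(\sum_yg_y\Big)^*(0)=\min\Big\{\sum_yg_y^*(w_y):\sum_yw_y=0\Big\},$$

and the minimum is attained.

Fix $p\in\mathcal P$ and take $g_y=p_yL(\cdot,y)$ for $y\in S_p$. By Lemma 2, the left-hand side is at most $-B(p)$. For minimizing vectors $w_y$, the affine functions $\alpha_y(z)=\langle w_y,z\rangle-g_y^*(w_y)$ satisfy $\alpha_y\le g_y$. Their sum is a constant that is at least $B(p)$. Lower one of them by a constant so that the sum equals $B(p)$, and set $(Az)_{p,y}=\alpha_y(z)/p_y$.

Doing this for every $p$ defines an affine map into $Z^*$ with $(Az)_{p,y}\le L(z,y)$. Taking the maximum over $p$ gives the inequality. Finally, $A\circ F$ is an ensemble whenever $F$ is, so $\mathrm{OPT}^*\le\mathrm{OPT}_L$ on every instance. ∎

The proofs of Lemma 2 and Theorem 3 apply unchanged to any loss with finitely many labels and decisions.

### 4.2 Calibration

Tightness implies calibration, with no parameter to tune.

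**Corollary 4.** *For every distribution over $\mathcal X\times\mathcal Y$, the minimal $L^*$-risk over measurable maps equals the Bayes abstention risk. Hence the excess abstention risk of the linked rule is at most the excess $L^*$-risk.*

*Proof.* For each decision $u$, the function $\ell_c(u,\cdot)$ is a majorant with zero scores. Theorem 3 gives a point $z_u$ with $L^*(z_u,y)\le\ell_c(u,y)$ for all $y$. Choosing $z_u$ for the Bayes decision $u$ at each $x$ gives one inequality. The majorant property gives the other, and also the excess risk bound. ∎

### 4.3 Explicit form

We first list the vertices. The polytope $\Delta_\bot$ is $\{p:\max_yp_y\le1-c\}$. Its vertices are its points with at most one coordinate strictly between $0$ and $1-c$. The polytope $\Delta_y$ is defined by $p_y\ge1-c$ and $0\le p_j\le p_y$ for all $j$. Its face $p_y=1-c$ is a face of $\Delta_\bot$, and its other vertices have $p_j\in\{0,p_y\}$ for all $j$.

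Let $\sigma=\lceil1/(1-c)\rceil$, with $\sigma=\infty$ if $c=1$. Then $\mathcal P$ consists of:

- the uniform distributions on fewer than $\sigma$ labels;
- if $\sigma\le K$, the distributions with $\sigma-1$ coordinates equal to $1-c$ and exactly one further positive coordinate.

Each block has dimension $|S_p|-1$, so

$$\dim Z^*=\sum_{1\le j<\sigma}(j-1)\binom Kj+\nu\,(\sigma-1)\binom K\sigma.\tag{3}$$

Here $\nu=1$ if $1/(1-c)$ is an integer and $\nu=\sigma$ otherwise, and the last term is absent if $\sigma>K$. The dimension is $K(K-1)$ for $c<1/2$, $\binom K2$ for $c=1/2$, and $(K-2)2^{K-1}+1$ for $c=1$.

Now let $c<1/2$. Apart from point masses, the vertices are $p=(1-c)e_y+ce_j$ with $y\ne j$. The block of $p$ can be written with one free score $f_{yj}$, as $z_{p,y}=c(1-f_{yj})$ and $z_{p,j}=c+(1-c)f_{yj}$. Thus

$$L^*(f,y)=\max\Big\{0,\ \max_{j\ne y}c\,(1-f_{yj}),\ \max_{j\ne y}\big[c+(1-c)f_{jy}\big]\Big\}.\tag{4}$$

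For two classes, the substitution $f_{y,-y}=r+yh$ gives (1).

The link requires only a threshold. Let $s_y=\min_{j\ne y}f_{yj}$ and let $\hat y$ maximize $s_y$. The *rule with threshold $t$* predicts $\hat y$ if $s_{\hat y}>t$ and abstains otherwise.

**Proposition 5.** *Let $c<1/2$ and let $t$ be uniform on $[0,1]$. For all $f$ and $y$, the expected loss of the rule with threshold $t$ is at most $L^*(f,y)$. Hence, for any ensemble and distribution, some deterministic threshold has abstention risk at most the $L^*$-risk.*

*Proof.* If $s_{\hat y}\le0$, the rule abstains, and $L^*(f,y)\ge c(1-s_y)\ge c$. Otherwise it predicts with probability $\pi=\min(s_{\hat y},1)$. For $y=\hat y$, its expected loss is $c(1-\pi)=\max\{0,c(1-s_y)\}$. For $y\ne\hat y$, its expected loss is $c+(1-c)\pi\le c+(1-c)f_{\hat yy}$. Both are at most (4). ∎

**Example.** Let $V$ be the affine functions on $\mathbb R^2$ and let $0<\epsilon\le c/2$. Label the points $(\pm1,0)$ positive and the points $(0,\pm1)$ negative. Give mass $(1-\epsilon)/2$ to each of $(1,0)$ and $(0,1)$, and mass $\epsilon/2$ to each of the other two.

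With $\kappa=c/(1-c)$, the scores $f_{+-}=x_1-\kappa x_2$ and $f_{-+}=x_2-\kappa x_1$ have $L^*$-risk $2c\epsilon$. Any threshold in $[\kappa,1)$ gives abstention risk $c\epsilon$.

Now consider a confidence-based rule with affine score $g$, which abstains when $|g|\le\gamma$. If it does not predict both heavy points correctly, its risk is at least $c(1-\epsilon)/2\ge\epsilon/2$. If it does, then $g(0,-1)-g(-1,0)=g(1,0)-g(0,1)>2\gamma$, so it misclassifies a light point. Its risk is therefore always at least $\epsilon/2$. For $c<1/4$, the bound (1) thus certifies a risk that no confidence-based rule attains. By Proposition 1, the calibrated exponential surrogates never do so.

## 5 Number of scores

In this section, we determine the least number $k_\lambda(K,c)$ of scores of a $\lambda$-tight majorant. The first lemma turns a guarantee over all instances into a single affine map of low rank. The second describes all such maps.

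**Lemma 6.** *If there is a $\lambda$-tight majorant with $k$ scores, then there is an affine map $T\colon Z^*\to Z^*$, whose linear part has rank at most $k$, such that*

$$L^*(Tz,y)\le\lambda L^*(z,y)\qquad\text{for all }z,y.\tag{5}$$

*Proof.* Let $L$ be such a majorant on $Z$, let $A$ be given by Theorem 3, and let $M=A(Z)$. Fix a finite set $E\subset Z^*$ that affinely spans $Z^*$, and fix $\epsilon>0$.

Consider the instances in which $\mathcal X=E$, the space $V$ consists of the affine functions, and $P$ is any distribution over $E\times\mathcal Y$. Ensembles into $Z$ are restrictions of affine maps $G\colon Z^*\to Z$, and the inclusion $E\to Z^*$ is an ensemble. By $\lambda$-tightness,

$$\inf_G\ \mathbb E_P\big[L(Gz,y)-\lambda L^*(z,y)\big]\le0\qquad\text{for every }P.\tag{6}$$

Let $C$ be the set of vectors in $\mathbb R^{E\times\mathcal Y}$ that dominate $\big(L(Gz,y)-\lambda L^*(z,y)\big)_{z,y}$ coordinatewise for some $G$. This set is convex. If it were disjoint from the open orthant of vectors with all coordinates below $\epsilon$, a separating hyperplane would have a non-negative normal. After normalization, that normal would be a distribution $P$ for which the infimum in (6) is at least $\epsilon$. Hence some $G$ satisfies

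$$L(Gz,y)\le\lambda L^*(z,y)+\epsilon\qquad\text{on }E\times\mathcal Y.\tag{7}$$

Let $\mathcal T(E,\epsilon)$ be the set of affine maps $T\colon Z^*\to M$ with $L^*(Tz,y)\le\lambda L^*(z,y)+\epsilon$ on $E\times\mathcal Y$. It is closed and contains $A\circ G$. It is also bounded. Indeed, for $z\in E$ all coordinates of $Tz$ are bounded above, the equations defining $Z^*$ then bound them below, and $T$ is determined by its values on $E$.

These non-empty compact sets shrink as $E$ grows and $\epsilon$ decreases, so they have a common element $T$. It satisfies (5), and its image lies in $M$, which has dimension at most $k$. ∎

**Lemma 7.** *Let $T\colon Z^*\to Z^*$ be an affine map satisfying (5). For each $p\in\mathcal P$, there is a probability vector $w_p$ on $\mathcal P$ such that*

$$\sum_qw_p(q)\,q=p,\qquad\lambda\sum_qw_p(q)B(q)\ge B(p),\tag{8}$$

*and, for each $y\in S_p$, a constant $\beta_{p,y}\ge0$ such that*

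$$p_y\,(Tz)_{p,y}=\lambda\sum_{q\,:\,y\in S_q}w_p(q)\,q_y\,z_{q,y}-\beta_{p,y}.\tag{9}$$

*In particular, $w_p(q)>0$ implies $S_q\subseteq S_p$.*

*Proof.* By linear programming duality, an affine function lying below the maximum of finitely many affine functions equals a convex combination of them minus a non-negative constant. By (2) and (5), for $y\in S_p$ we can therefore write

$$p_y\,(Tz)_{p,y}=\lambda\sum_{q\,:\,y\in S_q}p_y\,\pi_y(q)\,z_{q,y}-\beta_{p,y},$$

where $\pi_y$ is a probability vector on $\{q:y\in S_q\}$ and $\beta_{p,y}\ge0$. Set $\pi_y(q)=0$ when $y\notin S_p\cap S_q$. Summing over $y$ and using $Tz\in Z^*$ gives

$$B(p)=\lambda\sum_q\sum_{y\in S_q}p_y\,\pi_y(q)\,z_{q,y}-\sum_{y\in S_p}\beta_{p,y}\qquad\text{for all }z\in Z^*.\tag{10}$$

The blocks of $z$ vary independently. Hence, for each $q$, the inner sum is constant on the hyperplane $\sum_yq_yz_{q,y}=B(q)$. Its coefficient vector must be a multiple of $q$, that is, $p_y\pi_y(q)=w_p(q)q_y$ for all $y$ and some $w_p(q)\ge0$. This proves (9).

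Summing the last identity over $q$ gives $\sum_qw_p(q)q=p$, and summing also over $y$ gives $\sum_qw_p(q)=1$. Substituting it into (10) gives the inequality in (8). ∎

**Theorem 8.**

1. *For all $K$ and $c$, $k_1(K,c)=\dim Z^*$, as given by (3). Every $1$-tight majorant with this many scores equals $L^*$ up to an invertible affine change of variables.*
2. *For $c\le1/2$ and all $K$,*
$$k_\lambda(K,c)=\begin{cases}K(K-1)&\text{if }1\le\lambda<\frac1{2c},\\[2pt]K(K-1)/2&\text{if }\lambda\ge\frac1{2c}.\end{cases}$$
3. *Fix $c\in(0,1]$ and $\lambda\ge1$ with $\lambda>c$. As $K\to\infty$,*
$$k_\lambda(K,c)=\Theta\big(K^{s}\big),\qquad s=\Big\lceil\frac\lambda{\lambda-c}\Big\rceil.$$

*Proof.* In each lower bound, we take a $\lambda$-tight majorant $L$ with $k$ scores, together with the map $T$ and the vectors $w_p$ of Lemmas 6 and 7.

*Part 1.* The upper bound is Theorem 3. For the lower bound, let $\lambda=1$ and let $p$ be a vertex of $\Delta_u$. By (8),

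$$B(p)\le\sum_qw_p(q)B(q)\le\sum_qw_p(q)\sum_yq_y\ell_c(u,y)=B(p).$$

So every $q$ with $w_p(q)>0$ lies in $\Delta_u$. Since $p$ is a vertex of $\Delta_u$, we get $w_p(p)=1$. By (10) the constants $\beta_{p,y}$ vanish, and by (9) the map $T$ is the identity. Thus $k\ge\dim Z^*$, and the map $A$ in the proof of Lemma 6 is onto.

If $k=\dim Z^*$, then $A$ is a bijection. The maps $G$ satisfying (7) then form compact sets themselves, since $L$ is continuous and the maps $A\circ G$ are bounded. The same intersection argument gives one $G$ with $L(Gz,y)\le L^*(z,y)$ everywhere. The map $A\circ G$ satisfies (5) with $\lambda=1$, so it is the identity. Therefore

$$L^*(z,y)=L^*(AGz,y)\le L(Gz,y)\le L^*(z,y),$$

which proves uniqueness.

*Part 2.* The majorant $L^*_c$ has at most $K(K-1)$ scores. Since $\ell_c\le\ell_{1/2}$, the function $L^*_{1/2}$ is also a majorant for the cost $c$, and it has $\binom K2$ scores. If $L'$ is any majorant for $c$, then $L'/(2c)$ is a majorant for $1/2$. By Theorem 3, $L^*_{1/2}$ is therefore $\frac1{2c}$-tight. This proves both upper bounds.

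For the lower bounds, first let $c<1/2$. For a pair of labels $\{y,j\}$, put $p=(1-c)e_y+ce_j$ and $\bar p=ce_y+(1-c)e_j$, and consider

$$W_{\{y,j\}}=\begin{pmatrix}w_p(p)&w_p(\bar p)\\w_{\bar p}(p)&w_{\bar p}(\bar p)\end{pmatrix}.$$

By (9), the coordinates $(Tz)_{p,y}$ and $(Tz)_{\bar p,y}$ depend only on the free variables $z_{p,y}$ and $z_{\bar p,y}$. Their coefficient matrix is $W_{\{y,j\}}$ up to positive scalings of rows and columns. Different pairs involve different blocks, so

$$k\ge\sum_{\{y,j\}}\operatorname{rank}W_{\{y,j\}}.$$

Since $B(p)=B(\bar p)=c$ and $B$ vanishes at point masses, (8) shows that each row sums to at least $1/\lambda$. Every rank is thus at least one.

Suppose that some rank equals one. The two rows are then proportional, so in one of them the off-diagonal entry is at least the diagonal entry. By symmetry, assume $w_p(\bar p)\ge w_p(p)$. The $j$th coordinate of the identity in (8) gives

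$$c\ \ge\ c\,w_p(p)+(1-c)\,w_p(\bar p)\ \ge\ \tfrac12\big(w_p(p)+w_p(\bar p)\big)\ \ge\ \tfrac1{2\lambda}.$$

Hence every rank equals two when $\lambda<1/(2c)$. For $c=1/2$, we have $p=\bar p$ and $w_p(p)\ge1/\lambda$, so each pair again contributes one to the rank.

*Part 3.* Let $c'=c/\lambda$. Since $\ell_c\le\lambda\ell_{c'}$, the function $\lambda L^*_{c'}$ is a majorant for $c$. Every majorant for $c$ is also one for $c'$, so $\lambda L^*_{c'}$ is $\lambda$-tight by Theorem 3. It has $O(K^s)$ scores by (3), because $\lceil1/(1-c')\rceil=s$.

For the lower bound, note that $s\ge2$, and that $s-1<\lambda/(\lambda-c)$ gives

$$\tau:=\lambda\Big(1-\frac1{s-1}\Big)<c.$$

There is an integer $n\ge s$, depending only on $c$ and $\lambda$, such that every set $S$ of $n$ labels is the support of a vertex $p_S$ with $B(p_S)>\tau$. If $c<1$, take $n=\sigma$ and a vertex of $\Delta_\bot$. If $c=1$, take $n\ge s$ with $1-1/n>\tau$ and the uniform distribution on $S$.

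A vertex $q$ with $|S_q|\le s-1$ has $\lambda B(q)\le\tau$. By (8), $w_{p_S}$ must therefore give positive weight to a vertex $q_S$ whose support lies in $S$ and has at least $s$ elements.

Each $n$-set shares $s$ or more labels with at most $\binom ns\binom{K-s}{n-s}$ of the $n$-sets. Greedy selection thus yields a family $\mathcal S$ of $n$-sets, any two of which share at most $s-1$ labels, with

$$|\mathcal S|\ge\frac{\binom Kn}{\binom ns\binom{K-s}{n-s}}=\frac{\binom Ks}{\binom ns^2}.$$

For $S\in\mathcal S$, pick a label $y_S$ in the support of $q_S$. By (9), the coordinate $(Tz)_{p_S,y_S}$ is non-constant in the block $q_S$. It does not depend on the block $q_{S'}$ for any other $S'\in\mathcal S$, since the support of $q_{S'}$ is too large to lie in $S\cap S'$. The linear parts of these $|\mathcal S|$ coordinates are therefore independent, and $k\ge|\mathcal S|=\Omega(K^s)$. ∎

For two classes, the theorem measures the value of a rejector. With one score, the best possible factor is $1/(2c)$, and it is attained by the ordinary hinge loss $L^*_{1/2}=\frac12(1-yf)_+$. A second score brings the factor to $1$, and further scores add nothing.

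For $K\ge4$ and $c\le1/2$, no majorant with one score per class is within any finite factor of $L^*$. For classification without abstention, a factor $1+\epsilon$ takes $\Theta(K^{\lceil1+1/\epsilon\rceil})$ scores. The proof shows that this optimal order is attained by introducing an abstention option of cost $1/(1+\epsilon)$.

## 6 Guarantees for the actual loss

A smaller upper bound need not give a better classifier on a particular sample. In this section, we show that $\mathrm{OPT}^*$ is nevertheless the exact limit of what convex training can guarantee, even with losses that are not majorants.

For a non-negative measure $\mu$ on the support of $P$, let $|\mu|$ be its total mass. Call $\mu$ a *$p$-core* if

$$\sum_x\mu(x,y)\,v(x)=p_y\sum_{x,j}\mu(x,j)\,v(x)\qquad\text{for all }v\in V,\ y\in\mathcal Y.$$

On a $p$-core, the labels have proportions $p$ and are uncorrelated with every base function.

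**Theorem 9.** *For every instance, the infimum defining $\mathrm{OPT}^*$ is attained, and*

$$\mathrm{OPT}^*(P,V)=\max\Big\{\sum_{p\in\mathcal P}B(p)\,|\mu_p|\;:\;P=\sum_{p\in\mathcal P}\mu_p,\ \text{ each }\mu_p\text{ a }p\text{-core}\Big\}.$$

*Proof.* By (2), the $L^*$-risk of an ensemble $F$ is the maximum of $\sum_p\sum_{x}\sum_{y\in S_p}\mu_p(x,y)F_{p,y}(x)$ over decompositions $P=\sum_p\mu_p$ into non-negative measures, where $\mu_p$ uses only labels in $S_p$. Minimizing over $F$ is a feasible linear program that is bounded below by $0$. The minimum is therefore attained, and it can be exchanged with the maximum.

For a fixed decomposition, the minimization splits over $p$. Write $F_{p,y}=B(p)+v_y$, where $v_y\in V$ and $\sum_yp_yv_y=0$. The term of $p$ becomes

$$B(p)|\mu_p|+\sum_{y\in S_p}\sum_x\mu_p(x,y)v_y(x).$$

Its infimum is $-\infty$ unless the functionals $v\mapsto p_y^{-1}\sum_x\mu_p(x,y)v(x)$ coincide for all $y\in S_p$. That is the core condition, and when it holds the term equals $B(p)|\mu_p|$. ∎

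An *extension* of $(P,V)$ adds features to the data. Formally, it is an instance $(P^+,V^+)$ with input space $\mathcal X\times\mathcal X'$ such that $P^+$ has marginal $P$ and $V^+$ contains $V$.

**Corollary 10.** *Fix an instance $(P,V)$.*

1. *On every extension, every minimizer of the $L^*$-risk has abstention risk at most $\mathrm{OPT}^*(P,V)$.*
2. *There is an extension by one categorical feature with the following property. For every convex loss $L$, majorant or not, and every ensemble $F$, there is an ensemble $\bar F$ whose $L$-risk is no larger and whose abstention risk under any link is at least $\mathrm{OPT}^*(P,V)$. If each $L(\cdot,y)$ is strictly convex, every minimizer of the $L$-risk has abstention risk at least $\mathrm{OPT}^*(P,V)$.*

*Proof.* The first claim holds because $L^*$ is a majorant and $\mathrm{OPT}^*(P^+,V^+)\le\mathrm{OPT}^*(P,V)$.

For the second, take an optimal decomposition in Theorem 9. Let $\mathcal X'=\mathcal P$ and $P^+((x,p),y)=\mu_p(x,y)$. Let $V^+$ be spanned by $V$ and the indicators of the values of the new feature. Define $\bar F(x,p)$ as the mean of $F(\cdot,p)$ under $\mu_p$, with an arbitrary constant if $\mu_p=0$. This is an ensemble.

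By the core condition, $F(\cdot,p)$ has this same mean on each class of $\mu_p$. Jensen's inequality, applied to each class of each core, shows that $\bar F$ has no larger $L$-risk than $F$. Under strict convexity, equality forces $F=\bar F$ on the support of $P^+$. Finally, any link applied to $\bar F$ uses one distribution over decisions on each core. Its risk is thus at least $\sum_pB(p)|\mu_p|=\mathrm{OPT}^*(P,V)$. ∎

## 7 Boosting algorithm

In this section, we minimize (1) by boosting, and show that Theorem 3 remains useful when the ensemble weights are constrained. We take $\mathcal Y=\{-1,+1\}$ and $c<1/2$, and write $f_y=r+yh$.

Let $\mathcal H$ be a finite family of functions into $[-1,1]$ that is closed under negation and contains the constant $1$. For $\Gamma>0$, let $\mathcal F_\Gamma$ be the set of pairs $(f_{+1},f_{-1})$ with both components in $\Gamma\operatorname{conv}(\mathcal H)$.

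### 7.1 Direction and step

We apply the Frank–Wolfe method [15] to a softmax smoothing [21] of the objective. Given a sample of size $m$ and a number of rounds $N$, let $\eta=\Gamma/\sqrt N$ and

$$J(f)=\frac\eta m\sum_{i=1}^m\log\big(1+e^{\zeta_{i,1}/\eta}+e^{\zeta_{i,2}/\eta}\big),$$

where $\zeta_{i,1}=c(1-f_{y_i}(x_i))$ and $\zeta_{i,2}=c+(1-c)f_{-y_i}(x_i)$.

Start from $f=0$. At round $n=0,\dots,N-1$, compute the weights $D(i,l)=e^{\zeta_{i,l}/\eta}/(1+e^{\zeta_{i,1}/\eta}+e^{\zeta_{i,2}/\eta})$ for $l=1,2$. For each label $y$, the direction is

$$g_y\in\operatorname*{argmax}_{g\in\mathcal H}\ \ c\sum_{i:y_i=y}D(i,1)\,g(x_i)-(1-c)\sum_{i:y_i\ne y}D(i,2)\,g(x_i),$$

and the update is $f_y\leftarrow\frac n{n+2}f_y+\frac2{n+2}\Gamma g_y$.

Each round thus solves two independent weighted classification problems. A decoupling of this kind is proved for abstention stumps in [6, Lemma 5]. Here it holds for every base family.

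### 7.2 Learning guarantee

Let $R(\hat f)$ be the abstention risk of the output $\hat f$, with the uniform threshold of Proposition 5. Let $\mathfrak R_m$ denote the Rademacher complexity.

**Theorem 11.** *With probability at least $1-\delta$ over an i.i.d. sample of size $m$ from $\mathcal D$,*

$$R(\hat f)\le\mathbb E_{\mathcal D}\big[L(F(x),y)\big]+\frac{4\Gamma}{\sqrt N}+4\Gamma\,\mathfrak R_m(\mathcal H)+2(1+\Gamma)\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*This holds simultaneously for all $k$, all $\Lambda,\Omega>0$ with $2\Lambda\Omega+\Lambda/c\le\Gamma$, all majorants $L$ on $\mathbb R^k$ with $L(z,y)\le\Lambda(1+\|z\|_\infty)$, and all $F$ with coordinates in $\Omega\operatorname{conv}(\mathcal H)$.*

*Proof.* We first compare $L$ with $L^*$ on $\mathcal F_\Gamma$. Theorem 3 gives affine functions $A_y$ with

$$c(1-A_y(z))\le L(z,y),\qquad c+(1-c)A_y(z)\le L(z,-y).$$

The second inequality and the growth condition bound the $\ell_1$-norm of the linear part of $A_y$ by $\Lambda/(1-c)\le2\Lambda$. The two inequalities at $z=0$ give $|A_y(0)|\le\Lambda/c$. Hence $(A_{+1}\circ F,A_{-1}\circ F)\in\mathcal F_\Gamma$, and $\min_{\mathcal F_\Gamma}\mathbb E_{\mathcal D}[L^*]\le\mathbb E_{\mathcal D}[L(F(x),y)]$.

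Next, we bound the optimization error. If the second derivative of a convex objective is at most $C$ along every chord of a compact convex domain, parametrized by $[0,1]$, then $N$ Frank–Wolfe steps leave an error of at most $2C/(N+2)$ [15, Theorem 1]. Along a chord of $\mathcal F_\Gamma$, the quantities $0,\zeta_{i,1},\zeta_{i,2}$ change at rates lying in an interval of length $2\Gamma$. The second derivative of $J$ is $1/\eta$ times an average of variances of these rates, so we can take $C=\Gamma^2/\eta$. Moreover, $J$ exceeds the empirical $L^*$-risk by an amount between $0$ and $\eta\log3$. The empirical $L^*$-risk of $\hat f$ is therefore within $4\Gamma/\sqrt N$ of its minimum over $\mathcal F_\Gamma$.

Finally, $r$ and $h$ both lie in $\Gamma\operatorname{conv}(\mathcal H)$, so each of the families $(x,y)\mapsto r(x)\pm yh(x)$ has Rademacher complexity at most $2\Gamma\mathfrak R_m(\mathcal H)$. By Talagrand's contraction lemma [18], taking a positive part does not increase the complexity, and the complexity of a maximum of two families is at most the sum of their complexities. The family of losses (1) thus has complexity at most

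$$\big(c+(1-c)\big)\,2\Gamma\,\mathfrak R_m(\mathcal H)=2\Gamma\,\mathfrak R_m(\mathcal H).$$

These losses take values in $[0,1+\Gamma]$. Let $\epsilon=(1+\Gamma)\sqrt{\log(2/\delta)/(2m)}$. By the Rademacher bound [17], with probability at least $1-\delta/2$, every expected loss in the family exceeds its empirical value by at most $4\Gamma\mathfrak R_m(\mathcal H)+\epsilon$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical loss of a fixed population minimizer exceeds its expectation by at most $\epsilon$. Combining these estimates with $R(\hat f)\le\mathbb E_{\mathcal D}[L^*(\hat f(x),y)]$ completes the proof. ∎

The theorem also covers the exponential versions of $L_{\rm MB}$ and $L_{\rm SB}$. Continuing each term along its tangent beyond the point where it reaches $1$ gives a smaller majorant of linear growth. This parallels the truncation in the proof of [6, Theorem 2].

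## 8 Conclusion

Among all convex upper bounds on the abstention loss, one is best on every instance. For two classes, it adds a learned rejector to the confidence $|h|$, and it can be minimized with two weak-learner calls per round. For more classes, lowering the abstention cost gives approximations whose number of scores has optimal order. These are statements about guarantees. We have not compared the resulting algorithm with those of [6] experimentally.
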